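\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\spn}{span}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vtran}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]

\title{When Sufficient Descent Riemannian Conjugate Gradient Methods Find the Smallest Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks whether the constant in the sufficient descent condition affects which stationary point a Riemannian conjugate gradient method finds. We show that it does for the Rayleigh quotient on the sphere, and that the threshold is $1/2$. If the constant is at least $1/2$ and no step increases the objective, then no iterate is farther from the lowest eigenspace than the initial point, whatever the conjugate gradient formula. Using this, we prove that the unmodified Hager--Zhang method with parameter $\mu\ge1/2$ converges to a global minimizer from every initial point that is not orthogonal to that eigenspace, under Armijo backtracking, Wolfe, or exact line searches. For $\mu>1/2$, we obtain a global iteration bound of the same order as that of the power method. The same bound holds for two hybrid methods, for the Polak--Ribi\`ere--Polyak method with exact line search, and for the locally optimal conjugate gradient method. In contrast, for each $\mu\in(1/4,1/2)$, the Hager--Zhang method can reach a saddle point from such an initial point by strong Wolfe steps.
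\end{abstract}

\section{Introduction}
A nonlinear conjugate gradient method forms its search direction $\eta_k$ from the gradient $g_k$ and the preceding direction. Many convergence proofs for these methods use the sufficient descent condition $\ip{g_k}{\eta_k}\le-\kappa\norm{g_k}^2$, and they generally work for any $\kappa>0$ (see \cite{hager2006survey}). Hager and Zhang \cite{hager2005new,hager2006survey} found a formula, with a parameter $\mu>1/4$, that gives $\kappa=1-1/(4\mu)$ for arbitrary step sizes. They chose $\mu=2$, while Dai and Kou \cite{dai2013nonlinear} arrived at $\mu=1$. Sufficient descent does not by itself imply convergence. With exact line search, the Hager--Zhang method is the Polak--Ribi\`ere--Polyak method, whose gradients can stay away from zero, as Powell \cite{powell1984nonconvex} showed. The theorem for nonconvex functions in \cite{hager2005new} therefore concerns a truncated formula.

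On Riemannian manifolds, Sato and Iwai \cite{sato2015new} and Sato \cite{sato2016dai} proved $\liminf_k\norm{g_k}=0$ for the Fletcher--Reeves and Dai--Yuan methods. Sakai and Iiduka \cite{sakai2020hybrid,sakai2021sufficient} did so for two hybrid methods, and Sato \cite{sato2022riemannian} gave a general framework. The paper \cite{sakai2021sufficient} also introduced the Riemannian Hager--Zhang method and established its sufficient descent property. In the experiments there, which begin with the Rayleigh quotient, that method worked well with both backtracking and Wolfe line searches, but its convergence was not proved. Sakai, Sato, and Iiduka \cite{sakai2023global} later proved convergence for the exponential retraction, Wolfe steps, and strongly convex functions. No function on the sphere is strongly convex, so their theorem does not apply to the Rayleigh quotient.

For the Rayleigh quotient, every eigenvector is stationary, so it also matters which stationary point is found. Steepest descent finds the lowest eigenvalue present in the initial vector. This goes back to Hestenes and Karush \cite{hestenes1951method}; see \cite{alimisis2024geodesic} for global rates. Less is known for conjugate gradient methods. The closest earlier result that we know is due to Yang \cite{yang1993conjugate}, who proved that a modified Bradbury--Fletcher method converges to some eigenpair, and to the lowest one under certain conditions. Ovtchinnikov \cite{ovtchinnikov2008jacobi} studied the asymptotic behavior of several variants, including Knyazev's locally optimal method \cite{knyazev2001toward}.

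In this paper, we ask whether sufficient descent keeps the iterates away from the saddle points of the Rayleigh quotient. The answer depends on $\kappa$. For $\kappa\ge1/2$, the component of the iterate in the lowest eigenspace never falls below its initial value (Theorem \ref{thm:overlap}). No smaller constant suffices, even within the Hager--Zhang family (Theorem \ref{thm:sharp}). We then prove convergence to a global minimizer (Theorem \ref{thm:convergence}) and a linear rate that is valid from the first iteration (Theorem \ref{thm:rate}). These results require no restart, truncation, or proximity to the solution. They cover the Hager--Zhang method with the parameter and all the line search rules used in \cite{sakai2021sufficient}.

The idea behind the proofs comes from billiards. The billiard inside a quadric on the sphere has quadratic first integrals (see Veselov \cite{veselov1990confocal}), and the level sets of the Rayleigh quotient are such quadrics. A conjugate gradient update resembles a reflection, since it adds a multiple of the normal vector to the incoming direction. We show that one of the first integrals becomes monotone along the algorithm when $\kappa\ge1/2$.

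The remainder of the paper has four sections. Section \ref{sec:RCGM} describes the problem, the methods, and the line searches. Section \ref{sec:saddle} establishes the threshold $1/2$. Section \ref{sec:convergence} analyzes convergence. Section \ref{sec:conclusion} summarizes the results and their limits.

\section{Riemannian Conjugate Gradient Methods for the Rayleigh Quotient}\label{sec:RCGM}
Let $A$ be a real symmetric $n\times n$ matrix that is not a multiple of the identity. Let $\lambda_1<\lambda_2$ be its two smallest distinct eigenvalues and $\lambda_{\max}$ its largest, and put
\begin{align*}
L:=\lambda_{\max}-\lambda_1,\qquad\gamma:=\lambda_2-\lambda_1,\qquad E:=\ker(A-\lambda_1I).
\end{align*}
Inner products and norms are Euclidean unless marked otherwise. We study the following problem (see \cite[Problem 5.1]{sakai2021sufficient}).
\begin{problem}\label{pbl:main}
\begin{align*}
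\textrm{minimize}&\quad f(x)=\ip{x}{Ax},\\
\textrm{subject to}&\quad x\in\mathbb{S}^{n-1}:=\{x\in\real^n:\norm{x}=1\}.
\end{align*}
\end{problem}
The Riemannian gradient is $\grad f(x)=2(Ax-f(x)x)$. We use the standard retraction and its differential,
\begin{align*}
R_x(\eta):=\frac{x+\eta}{\norm{x+\eta}},\qquad
\vtran_\eta(\xi):=\mathrm{D}R_x(\eta)[\xi]=\frac{\xi-\ip{R_x(\eta)}{\xi}R_x(\eta)}{\norm{x+\eta}}.
\end{align*}
Since $\norm{\vtran_\eta(\xi)}\le\norm{\xi}$, the scaling of Sato and Iwai \cite{sato2015new} is never active. The method is Algorithm \ref{alg:conjugate}, in which $g_k:=\grad f(x_k)$ and $\vtran_k:=\vtran_{\alpha_k\eta_k}$. If it stops, we regard $\{x_k\}$ as constant from then on.

\begin{algorithm}
\caption{Riemannian conjugate gradient method for Problem \ref{pbl:main}.\label{alg:conjugate}}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\mathbb{S}^{n-1}$.
\STATE $\eta_0:=-g_0$, $k\leftarrow0$.
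\WHILE{$g_k\ne0$}
\STATE Choose $\alpha_k>0$ and put $x_{k+1}:=R_{x_k}(\alpha_k\eta_k)$.
\STATE Choose $\beta_{k+1}\in\real$ and put $\eta_{k+1}:=-g_{k+1}+\beta_{k+1}\vtran_k(\eta_k)$.
\STATE $k\leftarrow k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

If $x_0\perp E$, then all iterates are orthogonal to $E$. The following assumption is therefore necessary for convergence to a minimizer.
\begin{assumption}\label{asm:start}
The orthogonal projection of $x_0$ onto $E$ is nonzero. We denote its normalization by $v$.
\end{assumption}

The sufficient descent condition with constant $\kappa>0$ requires that, at every iteration,
\begin{align}\label{eq:sufficient}
\ip{g_k}{\eta_k}\le-\kappa\norm{g_k}^2.
\end{align}
Put $y_{k+1}:=g_{k+1}-\vtran_k(g_k)$ and $D_{k+1}:=\ip{g_{k+1}}{\vtran_k(\eta_k)}-\ip{g_k}{\eta_k}$. The Fletcher--Reeves (FR), Dai--Yuan (DY), Polak--Ribi\`ere--Polyak (PRP), and Hestenes--Stiefel (HS) parameters are
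\begin{align*}
\beta_{k+1}^\mathrm{FR}&=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2},&
\beta_{k+1}^\mathrm{DY}&=\frac{\norm{g_{k+1}}^2}{D_{k+1}},\\
\beta_{k+1}^\mathrm{PRP}&=\frac{\ip{g_{k+1}}{y_{k+1}}}{\norm{g_k}^2},&
\beta_{k+1}^\mathrm{HS}&=\frac{\ip{g_{k+1}}{y_{k+1}}}{D_{k+1}}.
\end{align*}
The Hybrid1, Hybrid2, and Hager--Zhang (HZ) methods of \cite{sakai2021sufficient} use
\begin{align*}
\beta_{k+1}^\mathrm{Hyb1}&=\max\{0,\min\{\beta_{k+1}^\mathrm{HS},\beta_{k+1}^\mathrm{DY}\}\},\\
\beta_{k+1}^\mathrm{Hyb2}&=\max\{0,\min\{\beta_{k+1}^\mathrm{FR},\beta_{k+1}^\mathrm{PRP}\}\},\\
\beta_{k+1}^\mathrm{HZ}&=\beta_{k+1}^\mathrm{HS}-\mu\frac{\norm{y_{k+1}}^2\ip{g_{k+1}}{\vtran_k(\eta_k)}}{D_{k+1}^2},\qquad\mu>\frac14.
\end{align*}
The last formula is the case $\xi_{k+1}=y_{k+1}/D_{k+1}$ of the sufficient descent (SD) formula
\begin{align*}
\beta_{k+1}^\mathrm{SD}=\ip{g_{k+1}}{\xi_{k+1}}-\mu\norm{\xi_{k+1}}^2\ip{g_{k+1}}{\vtran_k(\eta_k)},
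\end{align*}
in which the tangent vector $\xi_{k+1}$ is arbitrary. We put $\beta_{k+1}^\mathrm{HZ}:=0$ if $D_{k+1}=0$, which backtracking does not rule out.

Next, we describe the line searches. For orthonormal vectors $x,u$, write
\begin{align}\label{eq:local}
\sigma:=f(x),\quad B:=A-\sigma I,\quad r:=Bx,\quad p:=\ip{r}{u},\quad\delta:=\ip{u}{Bu}.
\end{align}
Then $r=\grad f(x)/2$ is orthogonal to $x$, and
\begin{align}\label{eq:phi}
\phi(X):=f(R_x(Xu))-\sigma=\frac{2pX+\delta X^2}{1+X^2},\qquad\abs{\phi''(X)}\le4\abs{p}+2\abs{\delta}.
\end{align}
The bound holds because $X/(1+X^2)$ and $1/(1+X^2)$ are the real and imaginary parts of $1/(X-i)$.

Take $x=x_k$, $u=\eta_k/\norm{\eta_k}$, and $X=\alpha_k\norm{\eta_k}$, and suppose that $p<0$. The Armijo condition is $\phi(X)\le2c_1pX$, where $0<c_1<1$. The Wolfe conditions add $\phi'(X)\ge2c_2p$, where $c_1<c_2<1$, and the strong Wolfe conditions add $\abs{\phi'(X)}\le2c_2\abs{p}$. We consider three rules.
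\begin{description}
\item[(L1)] Backtracking: $\alpha_k$ is the first of $\alpha_\mathrm{hi},\rho\alpha_\mathrm{hi},\rho^2\alpha_\mathrm{hi},\ldots$ that satisfies the Armijo condition, where $\alpha_\mathrm{hi}>0$ and $0<\rho<1$.
\item[(L2)] $\alpha_k$ is any step size satisfying the Wolfe conditions.
\item[(L3)] Exact line search: $X$ minimizes $\phi$ on $(0,\infty)$.
\end{description}
In (L3), $X$ is the unique positive root of $p+\delta X-pX^2$, and $\phi(X)=pX$. Thus (L3) is a case of (L2) with $c_1=1/2$.

\section{Sufficient Descent Properties and Saddle Points}\label{sec:saddle}
We begin by collecting the known descent constants. The Lipschitz assumption in the cited convergence theorems holds here by \eqref{eq:phi}.

\begin{proposition}\label{prop:known}
Algorithm \ref{alg:conjugate} has the following properties.
\begin{description}
\item[(P1)] The SD and HZ methods satisfy \eqref{eq:sufficient} with $\kappa=1-1/(4\mu)$ for arbitrary step sizes.
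\item[(P2)] Under the strong Wolfe conditions with $c_2<1/2$, the FR and Hybrid2 methods satisfy \eqref{eq:sufficient} with $\kappa=(1-2c_2)/(1-c_2)$. They also satisfy $\abs{\ip{g_k}{\eta_k}}\le\norm{g_k}^2/(1-c_2)$ and $\liminf_k\norm{g_k}=0$.
\item[(P3)] Under the strong Wolfe conditions, the DY and Hybrid1 methods satisfy \eqref{eq:sufficient} with $\kappa=1/(1+c_2)$, and the DY method satisfies $\liminf_k\norm{g_k}=0$.
\end{description}
\end{proposition}
Statements (P1) and (P2) are \cite[Theorems 3.1, 3.3, and 3.4]{sakai2021sufficient}, and the convergence in (P3) is from \cite{sato2016dai}. The constant in (P3) follows by induction. Indeed, $0<D_{k+1}\le(1+c_2)\abs{\ip{g_k}{\eta_k}}$ and $0\le\beta_{k+1}\le\beta_{k+1}^\mathrm{DY}$. The ratio $-\ip{g_{k+1}}{\eta_{k+1}}/\norm{g_{k+1}}^2$ is affine in $\beta_{k+1}$, and its values at the ends of this interval are $1$ and $\abs{\ip{g_k}{\eta_k}}/D_{k+1}$.

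\subsection{Avoidance of Saddle Points for $\kappa\ge1/2$}
We normalize the problem in all proofs, except that of Theorem \ref{thm:sharp}. Replacing $A$, $\alpha_k$, and $\alpha_\mathrm{hi}$ by $(A-\lambda_1I)/L$, $L\alpha_k$, and $L\alpha_\mathrm{hi}$ preserves $x_k$, $\beta_k$, and all our conditions. Under Assumption \ref{asm:start}, the iterates and directions lie in the invariant subspace $\spn\{v\}\oplus E^\perp$, to which we restrict $A$. We may thus assume that
\begin{align*}
\lambda_1=0,\qquad L=1,\qquad\ker A=\spn\{v\}.
\end{align*}
In particular, $0\le\sigma\le1$ and $\norm{B}\le1$.

Let $A^+$ be the pseudoinverse of $A$, and put $\norm{z}_+^2:=\ip{z}{A^+z}$. For orthonormal $x,u$, we supplement \eqref{eq:local} with
\begin{align*}
a:=\ip{x}{v},\quad b:=\ip{u}{v},\quad z:=au-bx,\quad\Phi(x,u):=\norm{z}^2-\sigma\norm{z}_+^2.
\end{align*}
Note that $z\perp v$ and $\norm{z}^2=a^2+b^2\le1$. We also define the linear map
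\begin{align*}
m_x(\xi):=\sigma a\xi+\ip{\xi}{v}r.
\end{align*}
Since $\ip{r}{v}=-\sigma a$, we have $m_x(r)=0$, and $m_x(\xi)\perp v$ for every $\xi$.

\begin{lemma}\label{lem:Phi}
If $\sigma>0$, then $\Phi=\Phi(x,u)$ satisfies
\begin{align}
a^2-\Phi&=\norm{m_x(u)}_+^2/\sigma\ge0,\label{eq:defect}\\
\sigma\Phi&\le\delta a^2-2pab-\norm{Bz}^2\le(\max\{\delta,0\}+\abs{p})\norm{z}^2,\label{eq:upper1}\\
\sigma\Phi&\le\delta(a^2-\Phi)-2pab.\label{eq:upper2}
\end{align}
\end{lemma}
\begin{proof}
We have $m_x(u)=\sigma z+bAx$, $\ip{z}{A^+Ax}=\ip{z}{x}=-b$, and $\norm{Ax}_+^2=\sigma$. Hence $\norm{m_x(u)}_+^2=\sigma^2\norm{z}_+^2-\sigma b^2$, which gives \eqref{eq:defect}.

For $0<\lambda\le1$,
\begin{align*}
\sigma-\frac{\sigma^2}{\lambda}=(\lambda-\sigma)-\frac{(\lambda-\sigma)^2}{\lambda}\le(\lambda-\sigma)-(\lambda-\sigma)^2.
\end{align*}
Expanding $z\perp v$ in eigenvectors gives $\sigma\Phi\le\ip{z}{Bz}-\norm{Bz}^2$. Since $\ip{z}{Bz}=\delta a^2-2pab$, we obtain \eqref{eq:upper1}.

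Finally, $m_x(u)\perp v$, so the Cauchy--Schwarz inequality gives
\begin{align*}
(\sigma a+bp)^2=\ip{m_x(u)}{u}^2\le\norm{m_x(u)}_+^2\ip{u}{Au}=\sigma(a^2-\Phi)(\sigma+\delta).
\end{align*}
Dropping $b^2p^2$ and dividing by $\sigma$ yields \eqref{eq:upper2}.
\end{proof}

We now express one iteration in these terms, assuming that each $\eta_k$ is a descent direction. Put $u_k:=\eta_k/\norm{\eta_k}$ and $t_k:=\arctan(\alpha_k\norm{\eta_k})$. Then
\begin{align}\label{eq:rotation}
x_{k+1}=x_k\cos t_k+u_k\sin t_k,\qquad w_{k+1}:=-x_k\sin t_k+u_k\cos t_k
\end{align}
are the new point and the direction of arrival there, and $\vtran_k(\eta_k)=\norm{\eta_k}(\cos^2t_k)w_{k+1}$. Set $w_0:=u_0$.

The symbols $\sigma_k,B_k,r_k,p_k,\delta_k,a_k,b_k,z_k,\Phi_k$ refer to the pair $(x_k,u_k)$, while $\bar p_k,\bar\delta_k,\bar\Phi_k$ refer to $(x_k,w_k)$. Put
\begin{align*}
\Delta_k:=\sigma_k-\sigma_{k+1},\qquad h_k:=-\frac{\ip{g_k}{\eta_k}}{\norm{g_k}^2},\qquad\ell_k:=\frac{\norm{g_k}}{\norm{\eta_k}}.
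\end{align*}
With $s_0:=0$ and $s_k:=\beta_k\norm{\vtran_{k-1}(\eta_{k-1})}/\norm{\eta_k}$, the direction update gives
\begin{align}\label{eq:turn}
u_k=s_kw_k-\ell_k\frac{r_k}{\norm{r_k}},\qquad p_k=-h_k\ell_k\norm{r_k},\qquad1-s_k^2=(2h_k-1)\ell_k^2.
\end{align}
The last identity comes from expanding $s_k^2=\norm{u_k+\ell_kr_k/\norm{r_k}}^2$. Thus $\abs{s_k}\le1$ if and only if $h_k\ge1/2$, which is the source of the threshold.

\begin{theorem}\label{thm:overlap}
Suppose that Assumption \ref{asm:start} holds, that \eqref{eq:sufficient} holds with $\kappa\ge1/2$, and that $f(x_{k+1})\le f(x_k)$ for all $k$. Then, for all $k$,
\begin{align*}
\ip{x_k}{v}\ge\ip{x_0}{v}\qquad\text{and}\qquad\norm{g_k}\ge2\ip{x_0}{v}(f(x_k)-\lambda_1).
\end{align*}
In particular, no stationary point other than $v$ is an accumulation point of $\{x_k\}$, and $\liminf_k\norm{g_k}=0$ implies $x_k\to v$.
\end{theorem}
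\begin{proof}
Consider an iteration $k$. Then $g_k\ne0$, so $\sigma_k>0$. From \eqref{eq:turn} and $m_{x_k}(r_k)=0$, we have $m_{x_k}(u_k)=s_km_{x_k}(w_k)$. By \eqref{eq:defect},
\begin{align*}
a_k^2-\Phi_k=s_k^2(a_k^2-\bar\Phi_k).
\end{align*}
For $k=0$, this gives $\bar\Phi_0=\Phi_0=a_0^2$. Since $s_k^2\le1$, it also gives
\begin{align}\label{eq:turngain}
\Phi_k-\bar\Phi_k=(1-s_k^2)(a_k^2-\bar\Phi_k)\ge(1-s_k^2)(a_k^2-\Phi_k)\ge0.
\end{align}
The vector $z$ is an alternating bilinear function of $(x,u)$, so the rotation \eqref{eq:rotation} leaves it unchanged. Therefore,
\begin{align}\label{eq:stepgain}
\bar\Phi_{k+1}=\norm{z_k}^2-\sigma_{k+1}\norm{z_k}_+^2\ge\Phi_k.
\end{align}
By induction, $\bar\Phi_{k+1}\ge\Phi_k\ge a_0^2$. If $\sigma_{k+1}>0$, then \eqref{eq:defect} gives $a_{k+1}^2\ge a_0^2$. If $\sigma_{k+1}=0$, then $a_{k+1}^2=1$.

By \eqref{eq:phi}, no step size in $(0,\alpha_k]$ increases $f$. The same argument thus gives $\ip{x}{v}^2\ge a_0^2$ along the whole arc from $x_k$ to $x_{k+1}$. By continuity, $a_{k+1}$ has the sign of $a_k$, which proves the first inequality. The second follows from $\ip{g_k}{v}=-2\sigma_ka_k$. The final assertions follow because $\sigma_k$ is nonincreasing and, on $\spn\{v\}\oplus E^\perp$, the only minimizers are $\pm v$.
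\end{proof}

If $s_k=1$ and $u_k\ne w_k$, then \eqref{eq:turn} is a reflection in a level set of $f$. Such reflections, and steps between points of that level set, leave $\Phi$ unchanged. This identifies $\Phi$ as the billiard integral mentioned in the introduction.

Theorem \ref{thm:overlap} and Proposition \ref{prop:known} give the following result.
\begin{corollary}
Under Assumption \ref{asm:start}, the conclusions of Theorem \ref{thm:overlap} hold for the SD method with $\mu\ge1/2$, arbitrary $\xi_k$, and arbitrary step sizes that do not increase $f$. Under the strong Wolfe conditions, $x_k\to v$ for the DY method, and for the FR method with $c_2\le1/3$.
\end{corollary}

\subsection{Termination at a Saddle Point for $\kappa<1/2$}
As $\mu$ ranges over $(1/4,1/2)$, the constant in (P1) ranges over $(0,1/2)$. The next theorem therefore shows that the constant in Theorem \ref{thm:overlap} cannot be lowered.

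\begin{theorem}\label{thm:sharp}
Let $1/4<\mu<1/2$, $0<c_1<1/2$, and $\max\{c_1,\mu/(1-\mu)\}<c_2<1$. There exist $\nu>0$, a point $x_0\in\mathbb{S}^2$ satisfying Assumption \ref{asm:start} for $A=\mathrm{diag}(-\nu,0,1)$, and strong Wolfe step sizes with which the HZ method stops at the saddle point $(0,1,0)$.
\end{theorem}
\begin{proof}
Fix $q\in(\mu/(1-\mu),c_2)$. We first study the linear recursion
\begin{align}\label{eq:linear}
P_{k+1}=\frac{P_k-(1-q)S_k}{q},\qquad S_{k+1}=-\frac{\nu P_{k+1}+(1-\mu)S_k}{\mu},
\end{align}
with $(P_0,S_0)=(1,-\nu)$. For $\nu=0$, its matrix has eigenvalues $1/q$ and $-(1-\mu)/\mu$. Hence, for some small $\nu=\nu_1>0$, it has real eigenvalues $\chi_+>1$ and $\chi_-<-\chi_+$.

If $(1,-\nu_1)$ were an eigenvector, the second equation in \eqref{eq:linear} would force its eigenvalue to be $1$. The first equation gives the same conclusion for $(1,1)$. Neither is therefore an eigenvector, and
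\begin{align*}
P_k-S_k=C_+\chi_+^k+C_-\chi_-^k\quad\text{with }C_-\ne0.
\end{align*}
Fix $N\ge1$ such that $P_N-S_N<0$ at $\nu=\nu_1$. At $\nu=0$, we have $P_N-S_N=q^{-N}$. Hence $P_N-S_N>0$ at some $\nu=\nu_0\in(0,\nu_1)$.

Now start the HZ method at $x_0=(\tau^2,\sqrt{1-\tau^2-\tau^4},\tau)$, where $\tau>0$ is small. Put $\mu_0:=1$ and $\mu_k:=\mu$ for $k\ge1$, and take $\alpha_k:=(1-q)/(2\mu_k)$ for $k<N$. We claim that, for $k\le N$,
\begin{align}\label{eq:expansion}
\begin{split}
x_k&=\bigl(q^kP_k\tau^2+o(\tau^2),\ 1+O(\tau^2),\ q^k\tau+o(\tau)\bigr),\\
g_k&=2q^k\bigl(-\nu P_k\tau^2+o(\tau^2),\ O(\tau^2),\ \tau+o(\tau)\bigr),\\
\eta_k&=-2\mu_kq^k\bigl(S_k\tau^2+o(\tau^2),\ O(\tau^2),\ \tau+o(\tau)\bigr)
\end{split}
\end{align}
as $\tau\to0$, uniformly in $\nu\in[\nu_0,\nu_1]$. The second line follows from the first, and all three hold for $k=0$.

Suppose that they hold for some $k<N$. Since $\norm{x_k+\alpha_k\eta_k}=1+O(\tau^2)$, the first two hold for $k+1$. Both $\ip{x_{k+1}}{g_k}$ and $\ip{x_{k+1}}{\eta_k}$ are $O(\tau^2)$, so $\vtran_k$ preserves the expansions of $g_k$ and $\eta_k$. After division by $4q^{2k}\tau^2$, the quantities
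\begin{align*}
\ip{g_{k+1}}{y_{k+1}},\qquad\norm{y_{k+1}}^2,\qquad\ip{g_{k+1}}{\vtran_k(\eta_k)},\qquad D_{k+1}
\end{align*}
therefore tend to $-q(1-q)$, $(1-q)^2$, $-\mu_kq$, and $\mu_k(1-q)$, respectively. Thus $\beta_{k+1}^\mathrm{HZ}\to-(1-\mu)q/\mu_k$. Together with \eqref{eq:linear}, this gives the third line for $k+1$ and proves the claim.

Denoting coordinates by superscripts, we obtain
\begin{align*}
x_N^{(1)}\eta_N^{(3)}-x_N^{(3)}\eta_N^{(1)}=-2\mu q^{2N}\tau^3\bigl(P_N-S_N+o(1)\bigr).
\end{align*}
For each small $\tau$, the left-hand side is continuous in $\nu$ and has opposite signs at $\nu_0$ and $\nu_1$. Choose $\nu$ at which it vanishes. The step size $\alpha_N:=-x_N^{(3)}/\eta_N^{(3)}=1/(2\mu)+o(1)$ then gives $x_{N+1}=(0,1,0)$.

Finally, by \eqref{eq:expansion}, the ratios
\begin{align*}
\frac{f(x_{k+1})-f(x_k)}{\alpha_k\ip{g_k}{\eta_k}}\qquad\text{and}\qquad\frac{\ip{g_{k+1}}{\vtran_k(\eta_k)}}{\ip{g_k}{\eta_k}}
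\end{align*}
tend to $(1+q)/2$ and $q$ for $k<N$, and to $1/2$ and $0$ for $k=N$. All steps thus satisfy the strong Wolfe conditions when $\tau$ is small.
\end{proof}

\section{Convergence Regardless of the Line Search}\label{sec:convergence}
Theorem \ref{thm:overlap} leaves open the possibility that the iterates stall at a nonstationary point. The following bound on $\beta_k$ will exclude this.
\begin{assumption}\label{asm:beta}
There exists $K>0$ such that $\beta_k^2D_k^2\le K\norm{y_k}^2\abs{\ip{g_k}{\eta_k}}$ at every iteration $k\ge1$.
\end{assumption}

\begin{proposition}\label{prop:beta}
Assumption \ref{asm:beta} holds in each of the following cases.
\begin{description}
\item[(i)] $\beta_k=\theta_k\beta_k^\mathrm{HZ}$ with arbitrary $\theta_k\in[0,1]$ and arbitrary step sizes. Here, $K$ depends only on $\mu$, and \eqref{eq:sufficient} holds with $\kappa=1-1/(4\mu)$.
\item[(ii)] The Hybrid1 method under the strong Wolfe conditions, with $K=2$.
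\item[(iii)] The Hybrid2 method under the strong Wolfe conditions with $c_2\le1/3$, with $K=8$.
\end{description}
\end{proposition}
\begin{proof}
In (i), we may assume that $D_k\ne0$. Put
\begin{align*}
W:=\frac{\norm{y_k}\abs{\ip{g_k}{\vtran_{k-1}(\eta_{k-1})}}}{\abs{D_k}\norm{g_k}}.
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{align*}
\abs{\beta_kD_k}\le\theta_k(1+\mu W)\norm{g_k}\norm{y_k},\qquad h_k\ge1-\theta_k+\theta_k(1-W+\mu W^2).
\end{align*}
Since $1-W+\mu W^2\ge1-1/(4\mu)>0$, both assertions follow with the finite constant $K:=\sup_{W\ge0}(1+\mu W)^2/(1-W+\mu W^2)$.

In (ii) and (iii), Proposition \ref{prop:known} gives $\norm{g_k}^2\le2\abs{\ip{g_k}{\eta_k}}$. In (ii), $\abs{\beta_k}\le\abs{\beta_k^\mathrm{HS}}$, so $\abs{\beta_kD_k}\le\norm{g_k}\norm{y_k}$. In (iii), $\abs{\beta_k}\le\abs{\beta_k^\mathrm{PRP}}$ and, by (P2),
\begin{align*}
\abs{D_k}\le\frac{1+c_2}{1-c_2}\norm{g_{k-1}}^2\le2\norm{g_{k-1}}^2.
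\end{align*}
Hence $\abs{\beta_kD_k}\le2\norm{g_k}\norm{y_k}$.
\end{proof}

Case (i) includes the unmodified HZ method, the truncated method of \cite{hager2005new}, and arbitrary restarts.

\subsection{Estimates for One Iteration}
In this subsection, Assumptions \ref{asm:start} and \ref{asm:beta} hold, \eqref{eq:sufficient} holds with $\kappa\ge1/2$, and one of (L1)--(L3) is used. We write $X\lesssim Y$ if $X\le CY$ for some $C>0$ that depends only on $\kappa$, $K$, and the \emph{line search constants}. These are $c_1$, $\rho$, and $\min\{1,L\alpha_\mathrm{hi}\}$ for (L1), and $c_1$ and $c_2$ for (L2). In the proofs, a symbol without a subscript has index $k$.

Put
\begin{align*}
\varepsilon_k:=\sqrt{h_k}\,\ell_k=\frac{\abs{\ip{g_k}{\eta_k}}^{1/2}}{\norm{\eta_k}},\qquad
\omega_k:=\bigl(\norm{r_k}^2+\norm{B_ku_k}^2\bigr)^{1/2},
\end{align*}
and define $\bar\omega_k$ in the same way with $w_k$ in place of $u_k$. From \eqref{eq:turn}, $h_k\ge\kappa\ge1/2$, and $\abs{p_k}\le\norm{r_k}$, we obtain
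\begin{align}\label{eq:eps}
\begin{split}
&\ell_k^2\le2\varepsilon_k^2,\qquad\varepsilon_k^2\norm{r_k}^2\le2p_k^2,\qquad\varepsilon_k^2\le2,\\
&(2-1/\kappa)\varepsilon_k^2\le1-s_k^2\le2\varepsilon_k^2.
\end{split}
\end{align}
The first lemma contains all that we need about the line search.

\begin{lemma}\label{lem:line}
At every iteration,
\begin{align*}
\Delta_k\ge2c_1\abs{p_k}\tan t_k,\qquad\delta_k\tan t_k\le2\abs{p_k},\qquad\Delta_k\gtrsim\frac{p_k^2}{\abs{\delta_k}+\abs{p_k}+\varepsilon_k^2}.
\end{align*}
\end{lemma}
\begin{proof}
Let $X=\tan t_k$. The first inequality is the Armijo condition, and the second follows from $\phi(X)\le0$.

Under (L2), the bound on $\phi''$ in \eqref{eq:phi} gives $X\ge(1-c_2)\abs{p}/(2\abs{p}+\abs{\delta})$. Under (L1) with $\alpha_k<\alpha_\mathrm{hi}$, the Armijo condition fails at $X/\rho$. Taylor's theorem then gives $X\ge2\rho(1-c_1)\abs{p}/(2\abs{p}+\abs{\delta})$. In both cases, the third inequality follows from the first. Under (L1) with $\alpha_k=\alpha_\mathrm{hi}$, we have
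\begin{align*}
\Delta\ge c_1\alpha_\mathrm{hi}\abs{\ip{g}{\eta}}=4c_1\alpha_\mathrm{hi}\,p^2/\varepsilon^2,
\end{align*}
which also suffices.
\end{proof}

The second lemma shows that a direction nearly orthogonal to the gradient can follow a short step only if $f$ is nearly constant on the search circle.

\begin{lemma}\label{lem:flat}
There exists $C_0>0$, depending only on $K$, such that
\begin{align}\label{eq:flat}
\abs{\delta_k}\le C_0\varepsilon_k(\omega_k+\varepsilon_k)+\abs{p_k}
\end{align}
whenever $k=0$ or $t_{k-1}\le\pi/4$.
\end{lemma}
\begin{proof}
For $k=0$, we have $\varepsilon_0=1$ and $\abs{\delta_0}\le1$. Let $k\ge1$, and write $t:=t_{k-1}$ in this proof. Inverting \eqref{eq:rotation} gives $x_{k-1}=x\cos t-w\sin t$ and $u_{k-1}=x\sin t+w\cos t$. Hence
\begin{align*}
p_{k-1}&=\ip{x_{k-1}}{Bu_{k-1}}=\bar p\cos2t-\bar\delta\sin t\cos t,\\
D_k&=2\norm{\eta_{k-1}}(\bar p\cos^2t-p_{k-1})=2\norm{\eta_{k-1}}(\bar\delta+\bar p\tan t)\sin t\cos t.
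\end{align*}
Let $\Pi:=I-xx^\top$. From $r_{k-1}=(B-\Delta_{k-1}I)x_{k-1}$ and $\vtran_{k-1}(g_{k-1})=2(\cos t)\Pi r_{k-1}$, we find
\begin{align*}
y_k=2\sin t\,\bigl(r\sin t+(\Pi Bw-\Delta_{k-1}w)\cos t\bigr).
\end{align*}
Since $0\le\Delta_{k-1}=\ip{x_{k-1}}{Bx_{k-1}}\le\norm{Bx_{k-1}}\le\bar\omega$, it follows that $\norm{y_k}\le4\bar\omega\sin t$. Assumption \ref{asm:beta} and the definition of $s$ now give
\begin{align*}
2\abs{s}\norm{\eta}\abs{\bar\delta+\bar p\tan t}\tan t=\abs{\beta_kD_k}\le4\sqrt{K}\,\varepsilon\norm{\eta}\bar\omega\sin t.
\end{align*}
As $\abs{s}\le1$ and $\sin t\le\tan t\le1$, we conclude that
\begin{align}\label{eq:key}
\abs{s}\abs{\bar\delta}\le2\sqrt{K}\,\varepsilon\bar\omega+\abs{\bar p}.
\end{align}

It remains to pass from $w$ to $u$. By \eqref{eq:turn}, the component of $u$ orthogonal to $r$ is $s$ times that of $w$. Both are unit vectors, so $\abs{\bar p}\le\abs{p}$. Using \eqref{eq:turn} and $\norm{B}\le1$, we also have
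\begin{align*}
\abs{\delta}&\le\abs{s}\abs{\bar\delta}+2\ell\bar\omega+\ell^2,\\
\norm{Bw}&\le\abs{s}\norm{Bw}+(1-s^2)\le\norm{Bu}+\ell+(1-s^2).
\end{align*}
By \eqref{eq:eps}, the second line gives $\bar\omega\le\omega+5\varepsilon$. The first line and \eqref{eq:key} then give \eqref{eq:flat}.
\end{proof}

\subsection{Convergence to a Global Minimizer}
The lower bound $\Phi_k\ge a_0^2$ prevents $f$ from being nearly constant on a search circle. This leads to the following theorem.

\begin{theorem}\label{thm:convergence}
Suppose that Assumptions \ref{asm:start} and \ref{asm:beta} hold, that \eqref{eq:sufficient} holds with $\kappa\ge1/2$, and that one of (L1)--(L3) is used. Then $x_k\to v$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:overlap}, it suffices to show that $\sigma_k\to0$. Suppose instead that $\sigma_k\ge\sigma_*>0$ for all $k$. Then $\norm{r_k}\ge a_0\sigma_*$, and the algorithm never stops. Lemma \ref{lem:line} gives $\Delta_k\gtrsim p_k^2$, so $p_k\to0$. By \eqref{eq:eps}, $\varepsilon_k\to0$ as well. From \eqref{eq:upper1},
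\begin{align*}
a_0^2\sigma_*\le\sigma_k\Phi_k\le\max\{\delta_k,0\}+\abs{p_k},
\end{align*}
and hence $\liminf_k\delta_k>0$. The second inequality of Lemma \ref{lem:line} now shows that $t_k\to0$. Lemma \ref{lem:flat} then gives $\delta_k\to0$, a contradiction.
\end{proof}

\subsection{A Global Rate of Convergence}
If $\kappa>1/2$, then the gains in \eqref{eq:turngain} and \eqref{eq:stepgain} together make $\bar\Phi_k/\sigma_k$ grow geometrically, even while the iterates pass near a saddle point.

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem \ref{thm:convergence}, let $\kappa>1/2$. There exists $c\in(0,1]$, depending only on $\kappa$, $K$, and the line search constants, such that
\begin{align}\label{eq:rate}
\frac{f(x_k)-\lambda_1}{\ip{x_k}{v}^2}\le\frac{f(x_0)-\lambda_1}{\ip{x_0}{v}^2}\left(1+c\,\frac{\max\{\gamma,f(x_k)-\lambda_1\}}{L}\right)^{-k/2}
\end{align}
for all $k$. In particular, for $0<\tau<L$, we have $f(x_k)-\lambda_1\le\tau$ whenever
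\begin{align}\label{eq:count}
k\ge\frac{4L}{c\max\{\gamma,\tau\}}\log\frac{L}{\tau\ip{x_0}{v}^2}.
\end{align}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:overlap}, the algorithm can stop only at $v$, and \eqref{eq:rate} is trivial when $\sigma_k=0$. For indices with $\sigma_k>0$, put $\Psi_k:=\bar\Phi_k/\sigma_k$. Then $\Psi_0=a_0^2/\sigma_0$ and $\Psi_k\le a_k^2/\sigma_k$. If $\sigma_{k+1}>0$, then \eqref{eq:stepgain} gives
\begin{align*}
\Psi_{k+1}=\frac{\Phi_k}{\sigma_k}+\frac{\Delta_k\norm{z_k}^2}{\sigma_k\sigma_{k+1}}.
\end{align*}
Together with \eqref{eq:turngain}, this yields
\begin{align}\label{eq:gain}
\sigma_k(\Psi_{k+1}-\Psi_k)\ge G_k:=(1-s_k^2)(a_k^2-\Phi_k)+\frac{\Delta_k\norm{z_k}^2}{\sigma_k}.
\end{align}
Both terms of $G_k$ are nonnegative.

Call $k$ \emph{good} if $t_k>\pi/4$ or \eqref{eq:flat} holds. We claim that every good $k$ satisfies
\begin{align}\label{eq:claim}
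G_k\gtrsim\max\{\gamma,\sigma_k\}\Phi_k.
\end{align}
Since $\gamma,\sigma_k\le1$, the bound $G_k\gtrsim\Phi_k$ is sufficient. Put $\Lambda:=\varepsilon(\omega+\varepsilon)$.

\emph{Case 1: $t_k>\pi/4$, or \eqref{eq:flat} holds and $\abs{p}\ge\Lambda$.}
If $t_k>\pi/4$, then Lemma \ref{lem:line} gives $\delta\le2\abs{p}$ and $\Delta\gtrsim\abs{p}$. Otherwise, $\abs{\delta}\le(C_0+1)\abs{p}$ and $\varepsilon^2\le\abs{p}$, so Lemma \ref{lem:line} again gives $\Delta\gtrsim\abs{p}$. In either situation, \eqref{eq:upper1} shows that $\sigma\Phi\lesssim\Delta\norm{z}^2$. Hence $G\gtrsim\Phi$.

In the remaining cases, \eqref{eq:flat} holds and $\abs{p}<\Lambda$. With $C_1:=C_0+1$, we have
\begin{align}\label{eq:remaining}
\abs{\delta}\le C_1\Lambda,\qquad\Delta\gtrsim p^2/\Lambda.
\end{align}
Put $C_2:=4(C_1+1)$.

\emph{Case 2: \eqref{eq:remaining} holds and $\omega\ge C_2\varepsilon$.}
Here, $\Lambda\le2\varepsilon\omega$ and $\vartheta:=C_2\varepsilon/\omega\le1$. Since $Bz=aBu-br$,
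\begin{align*}
\norm{Bz}^2\ge\tfrac12a^2\norm{Bu}^2-b^2\norm{r}^2\ge\tfrac12a^2\omega^2-\norm{r}^2\norm{z}^2.
\end{align*}
In \eqref{eq:upper1}, we use $\norm{Bz}^2\ge\vartheta\norm{Bz}^2$ and $2\abs{pab}\le\Lambda a^2+p^2b^2/\Lambda$ to obtain
\begin{align*}
\sigma\Phi\le\left((C_1+1)\Lambda-\tfrac12\vartheta\omega^2\right)a^2+\left(\frac{p^2}{\Lambda}+\vartheta\norm{r}^2\right)\norm{z}^2.
\end{align*}
The first bracket is nonpositive by the choice of $C_2$. By \eqref{eq:eps},
\begin{align*}
\vartheta\norm{r}^2\le\frac{2C_2p^2}{\varepsilon\omega}\le\frac{4C_2p^2}{\Lambda}.
\end{align*}
Thus $\sigma\Phi\lesssim\Delta\norm{z}^2$, and again $G\gtrsim\Phi$.

\emph{Case 3: \eqref{eq:remaining} holds and $\omega<C_2\varepsilon$.}
Now $\Lambda\lesssim\varepsilon^2$, so
\begin{align*}
\abs{\delta}\lesssim\varepsilon^2,\qquad\Delta\gtrsim p^2/\varepsilon^2\ge\norm{r}^2/2.
\end{align*}
Since $\varepsilon^2\le2$ and $\sigma\le1$,
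\begin{align*}
2\abs{pab}\le\frac{\sigma\varepsilon^2a^2}{4}+\frac{4p^2b^2}{\sigma\varepsilon^2}
\le\frac{\sigma\Phi}{2}+\frac{\varepsilon^2}{4}(a^2-\Phi)+\frac{4p^2b^2}{\sigma\varepsilon^2}.
\end{align*}
Substitution into \eqref{eq:upper2} gives
\begin{align*}
\sigma\Phi\lesssim\varepsilon^2(a^2-\Phi)+\frac{\Delta b^2}{\sigma}\lesssim G.
\end{align*}
The last step uses $\varepsilon^2\lesssim1-s^2$, which follows from \eqref{eq:eps} and $\kappa>1/2$. Moreover, $\Phi\le\norm{z}^2$ gives $\norm{r}^2\Phi/\sigma\lesssim G$. We add these two bounds and note that
\begin{align*}
\sigma+\frac{\norm{r}^2}{\sigma}=\frac{\norm{Ax}^2}{\ip{x}{Ax}}\ge\max\{\gamma,\sigma\},
\end{align*}
because every nonzero eigenvalue of $A$ is at least $\gamma$. This completes the proof of \eqref{eq:claim}.

By Lemma \ref{lem:flat}, the index $0$ is good. If $j\ge1$ is not good, then $t_{j-1}>\pi/4$, so $j-1$ is good. At least $k/2$ of the indices $0,\ldots,k-1$ are therefore good. At each good index $j<k$, \eqref{eq:gain}, \eqref{eq:claim}, and $\Phi_j\ge\bar\Phi_j$ give
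\begin{align*}
\Psi_{j+1}\ge(1+c\max\{\gamma,\sigma_j\})\Psi_j\ge(1+c\max\{\gamma,\sigma_k\})\Psi_j
\end{align*}
for a suitable $c\in(0,1]$. At the other indices, $\Psi_{j+1}\ge\Psi_j$. Multiplying these inequalities proves \eqref{eq:rate}. The bound \eqref{eq:count} follows from $\log(1+X)\ge X/2$ on $[0,1]$.
\end{proof}

The dimension does not appear in \eqref{eq:count}, and the initial point enters only through a logarithm. The bound has the form familiar from the power method (cf.\ \cite{kuczynski1992estimating}). The order $\gamma/L$ of the rate cannot be improved for the whole class in Theorem \ref{thm:rate}, since the class contains steepest descent (see \cite{knyazev1991exact}).

We finish by listing the consequences for particular methods. The locally optimal conjugate gradient method \cite{knyazev2001toward}, with one vector and no preconditioner, takes $x_{k+1}$ to be a minimizer of $f$ among the unit vectors in $\spn\{x_{k-1},x_k,g_k\}$. Here, $x_{-1}:=x_0$, and the sign is chosen so that $\ip{x_{k+1}}{x_k}\ge0$.

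\begin{corollary}
Under Assumption \ref{asm:start}, each of the following methods satisfies $x_k\to v$, and \eqref{eq:rate} holds with $c$ depending only on the parameters of the method and the line search constants.
\begin{description}
\item[(i)] The HZ method with $\mu>1/2$ and any of (L1)--(L3), with or without truncation and restarts.
\item[(ii)] The Hybrid1 method under the strong Wolfe conditions with any $c_2<1$, and the Hybrid2 method under those with $c_2<1/3$.
\item[(iii)] The PRP and HS methods with exact line search.
\item[(iv)] The locally optimal conjugate gradient method.
\end{description}
The convergence $x_k\to v$ also holds for $\mu=1/2$ in (i), and for the Hybrid2 method with $c_2=1/3$.
\end{corollary}
\begin{proof}
Parts (i) and (ii) and the last assertion follow from Propositions \ref{prop:known} and \ref{prop:beta} and Theorems \ref{thm:convergence} and \ref{thm:rate}. With exact line search, $\ip{g_{k+1}}{\vtran_k(\eta_k)}=0$ and $D_{k+1}=\norm{g_k}^2$. The PRP, HS, and HZ parameters then coincide, which proves (iii).

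For (iv), we show by induction that the method is Algorithm \ref{alg:conjugate} with (L3), and that it satisfies \eqref{eq:key}. This suffices, since Assumption \ref{asm:beta} was used only to obtain \eqref{eq:key}. The first step is an exact steepest descent step.

Let $k\ge1$ and $g_k\ne0$, so that $\Delta_k>0$. Since $x_k$ minimizes $f$ on the preceding great circle, $\bar p=0$ and $\bar\delta\ge0$. We can write $x_{k+1}=x\cos t+u\sin t$, where $0<t\le\pi/2$ and $u=sw-\ell r/\norm{r}$ is a unit vector. If $\ell=0$, then $x_{k+1}$ lies on the preceding circle, which contradicts $\Delta>0$. Thus $p=-\ell\norm{r}\ne0$. Since $t$ minimizes $p\sin2t+\delta\sin^2t$ over $\real$, we must have $t<\pi/2$ and $p<0$. Hence $\ell>0$, and $u$ is a positive multiple of $-g_k+\beta_k\vtran_{k-1}(\eta_{k-1})$ for some $\beta_k$. Moreover, $\bar p=0$ gives $h=1$ and $\varepsilon=\ell$.

The optimality of $x_{k+1}$ also gives $\ip{w}{(B+\Delta I)x_{k+1}}=0$, that is,
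\begin{align*}
s(\bar\delta+\Delta)=\ell\ip{Bw}{r}/\norm{r}.
\end{align*}
Therefore $\abs{s}\abs{\bar\delta}\le\varepsilon\bar\omega$, which implies \eqref{eq:key} with $K=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that the size of the sufficient descent constant determines whether a Riemannian conjugate gradient method is guaranteed to avoid the saddle points of the Rayleigh quotient. The threshold is $\kappa=1/2$, which corresponds to $\mu=1/2$ for the HZ method. Above it, the HZ method reaches the smallest eigenvalue at a global linear rate from every initial point that permits this, under backtracking, Wolfe, and exact line searches. Both standard choices, $\mu=1$ and $\mu=2$, lie in this range. Below it, the method can stop at a saddle point.

Our results concern one eigenvector, exact arithmetic, and no preconditioner, and they do not assert acceleration over steepest descent. We do not know whether the FR and Hybrid2 methods avoid saddle points for $1/3<c_2<1/2$, or whether a similar monotone quantity exists for the Brockett cost function on the Stiefel manifold.

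\end{document}
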